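# Lower Bounds on Linear Programs for Weber Problems With High-Speed Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weber problem with high-speed lines asks for a point of the plane that minimizes a weighted sum of travel times to $M$ demand points. Travel is measured by a polyhedral norm with $\delta$ fundamental directions and is faster along $L$ given lines. Körner and Schöbel gave a finite dominating set of size $O(\delta^4L^4M^2)$.

We ask how much can be saved by replacing this set with any linear program whose constraints are independent of the weights and whose objective is linear in them. For the rectangular metric, one horizontal line raises the number of inequalities needed in the worst case from $O(M)$ to $\Theta(M^2)$. For parallel lines with individual speeds, general polyhedral norms and $M,L,\delta\le n$, the worst-case number is $n^{4-o(1)}$, and $O(n^4)$ always suffices. These bounds need no complexity assumption.

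## 1 Introduction

There are two classical ways to solve a planar Weber problem with a polyhedral norm. One can search the grid of Durier and Michelot [4], which has $O(\delta^2M^2)$ points. Or one can solve a linear program as in Ward and Wendell [14], which needs only $\delta M$ inequalities. So a large grid does not by itself mean that a location problem has no compact model.

Several authors have added fast connections to the plane. Carrizosa and Rodríguez-Chía [2] treat transit systems with fixed access points. Bae and Chwa [1] compute shortest paths and Voronoi diagrams when roads can be entered anywhere. Díaz-Báñez et al. [3] locate a facility together with a highway. Körner and Schöbel [8] study the problem $1/\mathbb R^2/(H,\Lambda)/\gamma_H/\sum$, in which the high-speed curves are given and can be entered anywhere. They obtain a finite dominating set (FDS) of size $O(\delta^4L^4M^2)$. For one axis-parallel line in the rectangular metric they prune this set and remark that linear programming is also applicable. They close by asking for smaller sets and for methods faster than testing all candidates. We know of no earlier superlinear lower bound for their problem.

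We show that the advantage of linear programming over the grid disappears when high-speed lines are present. We consider *linear formulations*: linear programs whose constraints may depend arbitrarily on the geometry, and in which the weights enter only the objective, linearly. Every FDS that is valid for all weights gives such a program. We prove the following.

* With the rectangular metric and one horizontal line of any speed, the worst-case size of a smallest linear formulation is $\Theta(M^2)$ (Theorem 9).
* Fix $\alpha,\varepsilon>0$. With parallel lines of individual speeds, $M\le n$ and $\delta,L\le n^\alpha$, the worst-case size lies between $n^{2+2\alpha-\varepsilon}$ and $O(n^{2+2\alpha})$ for large $n$ (Theorems 2 and 7).

Thus the exponent of $M$ in the bound of [8] cannot be lowered, and the factor $\delta^4L^4$ cannot be replaced by $(\delta L)^{1-\varepsilon}$, even if arbitrary auxiliary variables are allowed. We also show that a polynomial improvement on the running time $n^{2+2\alpha}$ would give an exponential improvement for satisfiability with unbounded clause width and a moderate number of clauses (Theorem 8).

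The link between linear programs and nonnegative rank is due to Yannakakis [15]. Encoding assignments by residues goes back to Stockmeyer and Meyer [13]. Lemma 6 concerns lopsided unique disjointness, for which closely related bounds appear in [10, 12]. We prove the version we need by the induction of Kaibel and Weltge [7], as extended in [5]. Our main contribution is geometric: about $n$ points, $n$ lines and $n$ directions can represent a constraint problem with almost $n^4$ assignments.

Section 2 contains the definitions, the upper bounds and two tools. Section 3 gives the main construction, and Section 4 draws its consequences. Section 5 treats one line in the rectangular metric. We end with open questions.

## 2 Weber problems with parallel high-speed lines

**Definition 1.** A *configuration* consists of a polyhedral norm $\gamma$ whose unit ball has $\delta$ vertices (the fundamental directions), a set $H$ of $L$ horizontal lines with speed factors $\lambda(h)\in(0,1)$, and demand points $a_1,\dots,a_M$. A step $v$ of a polygonal path is a *ride* if it lies in some $h\in H$, and then costs $\lambda(h)\gamma(v)$. Any other step costs $\gamma(v)$. The least cost of a path from $a$ to $z$ is $\gamma_H(a,z)$. For weights $w>0$ the objective is
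$$f_w(z)=\sum_{m=1}^M w_m\gamma_H(a_m,z).$$

We write $z=(x,y)$. The function $f_w$ is Lipschitz and tends to infinity with $z$, so it has a minimum.

**Lemma 1.** *The distance $\gamma_H(a,z)$ is the minimum of $\gamma(z-a)$ and the numbers*
$$\gamma(s-a)+\lambda(h)\gamma(t-s)+\gamma(z-t),\qquad h\in H,\ s,t\in h.$$

*Proof.* Each of these numbers is an upper bound. A path without rides costs at least $\gamma(z-a)$. In any other path, choose a ride on the fastest line $h$ used. Let $v$ and $v'$ be the sums of the non-riding steps before and after it, and let $u$ be the sum of all rides. Rides are horizontal, so $a+v$ and $a+v+u$ lie on $h$. The path costs at least $\gamma(v)+\lambda(h)\gamma(u)+\gamma(v')$. □

**Definition 2.** A *linear formulation of size $\rho$* of a configuration consists of a polyhedron $\Pi$, given by $\rho$ inequalities and any number of equations and variables, and affine functions $\pi_1,\dots,\pi_M$ such that
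$$\min_{\zeta\in\Pi}\sum_m w_m\pi_m(\zeta)=\min_z f_w(z)\qquad\text{for all }w>0.$$

If $\rho$ points contain an optimal location for every $w$, then the simplex of probability distributions on them is a linear formulation of size $\rho$. For parallel lines, the argument of [8] can be sharpened as follows. This is the benchmark for our lower bounds.

**Theorem 2.** *Every configuration has a linear formulation of size $O(\delta M(\delta M+L))$. For given weights, an optimal location can be found with $O\big(M(\delta+L)(\delta M+L)\log^2(M+L+\delta)\big)$ arithmetic operations.*

*Proof.* Fix $h$ and a riding direction, and let $g=\pm\lambda(h)\gamma(1,0)$ have the sign of that direction. A path from $a=(p,q)$ to $z$ with first leg $v$, such a ride, and last leg $v'$ costs
$$g\,(x-p)+\varphi(v)+\varphi(v'),\qquad \varphi(v):=\gamma(v)-gv_1 .$$
The function $\varphi$ is convex, positively homogeneous and positive at $(\pm1,0)$. So we can fix minimizers $v^\pm$ of $\varphi$ on the lines $v_2=\pm1$. Call the path *standard* if each of $v,v'$ is a nonnegative multiple of $v^+$ or $v^-$. On each closed half-plane bounded by $h$, the cost and the signed ride length of the standard path are affine in $z$. The path exists where this length vanishes or has the prescribed sign.

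Suppose that $\gamma_H(a,z)<\gamma(z-a)$. Take a shortest path as in Lemma 1 and move its two legs linearly to the standard ones. The cost does not increase. The ride never vanishes, since the cost would then be at least $\gamma(z-a)$. Hence a standard path with a nonzero ride is shortest.

Consider the arrangement of $H$ and all lines through demand points in fundamental directions. Let a minimizer $z$ of $f_w$ lie in the relatively open face $\Phi$. Near $z$ in $\Phi$, each $\gamma_H(a_m,\cdot)$ has an affine upper bound that is exact at $z$: either $\gamma(\cdot-a_m)$, or the cost of a standard path with a nonzero ride. The weighted sum of these bounds has a local minimum at $z$, so it is constant on $\Phi$. The minimizers therefore form an open and closed subset of $\Phi$. They fill the closure of $\Phi$, which contains a vertex. There are $O(\delta M(\delta M+L))$ vertices.

On each of the at most $\delta M+L$ lines, $\gamma_H(a_m,\cdot)$ is the lower envelope of $O(\delta+L)$ affine functions defined on intervals. This envelope takes $O((\delta+L)\log(\delta+L))$ operations to compute [6]. Sorting and scanning the breakpoints of the $M$ envelopes minimizes $f_w$ on the line. □

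The *nonnegative rank* $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. The support of each summand is a *rectangle*, that is, a product of a row set and a column set on which the matrix is positive. A limit of matrices with $\operatorname{rk}_+\le\rho$ again has $\operatorname{rk}_+\le\rho$, because the summands stay bounded. The next lemma adapts [15].

**Lemma 3.** *Suppose a configuration has a linear formulation of size $\rho$. Then for finitely many weight vectors $w$ and points $z$, the matrix $(f_w(z)-\min f_w)_{w,z}$ has nonnegative rank at most $\rho+M$.*

*Proof.* Put $d(z)=(\gamma_H(a_m,z))_m$. We claim that $d(z)$ lies in the polyhedron $\pi(\Pi)+\mathbb R^M_{\ge0}$. Otherwise some $w\ge0$ satisfies $w\cdot d(z)<\inf_\Pi w\cdot\pi$. Since $\sum_m\pi_m\ge0$ on $\Pi$, this inequality survives adding a small positive number to all weights. That contradicts Definition 2.

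Choose $\zeta_z\in\Pi$ with $\pi(\zeta_z)\le d(z)$, and let $s(\zeta)\in\mathbb R^\rho_{\ge0}$ be the slack vector of $\zeta\in\Pi$. By duality there is $u_w\ge0$ with $w\cdot\pi(\zeta)-\min f_w=u_w\cdot s(\zeta)$ on $\Pi$. Hence
$$f_w(z)-\min f_w=u_w\cdot s(\zeta_z)+w\cdot\big(d(z)-\pi(\zeta_z)\big).\qquad\square$$

Our constructions control $f_w$ only on a box $B$, and only up to an affine function. Four more demand points remove both difficulties.

**Definition 3.** Points $c_1,c_1',c_2,c_2'$ are *guards* of $B$ if the following hold.

1. On $B$, the functions $\gamma(\cdot-c_i)$ and $\gamma(\cdot-c_i')$ are affine with gradients $u_i$ and $-u_i$, where $u_1,u_2$ are linearly independent.
2. The sum $\Gamma$ of the four functions, which equals a constant $\Gamma_0$ on $B$, satisfies $\Gamma(z)\ge\Gamma_0+\operatorname{dist}(z,B)$ for all $z$. Here dist is Euclidean.

**Lemma 4.** *Suppose the demand points include guards of $B$, each at $\gamma$-distance at least $\Gamma_0+1$ from every line. Let $f_0$ be a positively weighted sum of the distances from the other demand points, and let $\ell$ be linear. Then the guards can be given positive weights such that $f_w-f_0-\ell$ is constant on $B$ and $f_w$ attains its minimum in $B$.*

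*Proof.* Every guard $c$ satisfies $\gamma_H(c,z)\ge\min\{\gamma(z-c),\Gamma_0+1\}$. In particular $\gamma_H(c,z)=\gamma(z-c)$ on $B$. Write the gradient of $\ell$ as a nonnegative combination of $\pm u_1,\pm u_2$, and use the coefficients as preliminary weights. The resulting objective $f_1$ is nonnegative and has some Lipschitz constant $K$.

Now add $W>\max\{K,\max_Bf_1\}$ to the weight of each guard. This adds $W\Gamma_0$ on $B$, and at least $W\Gamma_0+W\min\{\operatorname{dist}(z,B),1\}$ at any other point $z$. So $z$ is no better than its nearest point in $B$. □

## 3 Encoding constraint problems by weights

Let $b_1,\dots,b_{2N}\ge2$ be pairwise coprime integers with maximum $b$, and let $1\le k\le2N$. Put
$$X=b_1\cdots b_N,\quad Y=b_{N+1}\cdots b_{2N},\quad U=b^k(X+Y),\quad G=\binom{2N}{k},$$
and $B=[0,X]\times[0,Y]$.

An *assignment* is an element $\xi\in\prod_t\mathbb Z_{b_t}$. An integer point $z$ defines the assignment $\xi(z)$ with $\xi_t=x \bmod b_t$ for $t\le N$ and $\xi_t=y\bmod b_t$ for $t>N$. By the Chinese remainder theorem, every assignment comes from a point of $B$.

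**Definition 4.** A *$k$-ary cost function* is a sum $\Psi(\xi)=\sum_{|S|=k}\psi_S(\xi)$, where $\psi_S$ takes values in $[0,1]$ and depends only on $(\xi_t)_{t\in S}$.

**Theorem 5.** *Let $J\le X+Y$ be an odd positive integer and $0<\varepsilon_0\le1$. There is a configuration with*
$$M\le 20\,GU/J,\qquad L\le G(J+1),\qquad \delta\le4(J+G)$$
*such that for every $k$-ary cost function $\Psi$ there are weights $w>0$ and a constant $C$ with*
$$|\min f_w-C-\min\Psi|\le\varepsilon_0,\qquad |f_w(z)-C-\Psi(\xi(z))|\le\varepsilon_0\quad(z\in B\cap\mathbb Z^2).$$
*If $\varepsilon_0=1/3$ and the $\psi_S$ are given by $0/1$ tables, then the configuration, $w$ and $C$ consist of rationals of bit length $(\log U)^{O(1)}$ and can be computed in time $(M+J)(G\log U)^{O(1)}$.*

*Proof.* We first write $\Psi$ in terms of functions with $J$ equally spaced parallel breaklines. We then realize each of these functions by a single demand point. The norm supplies the convex functions and the lines supply the concave ones.

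**Step 1: the model function.** For a $k$-set $S$, let $P$ be the product of the $b_t$ with $t\in S$, $t\le N$, and let $Q$ be the product of those with $t\in S$, $t>N$. The reduced fraction $P/Q$ determines $S$. Number the sets $S_1,\dots,S_G$ so that the ratios $s_r=P_r/Q_r$ increase strictly. All of them lie in $[b^{-k},b^k]$.

At an integer point, the residue of $Q_rx-P_ry$ modulo $P_rQ_r$ determines $x\bmod P_r$ and $y\bmod Q_r$. Hence
$$\psi_{S_r}(\xi(z))=\varphi_r(Q_rx-P_ry)$$
for some $\varphi_r:\mathbb Z\to[0,1]$ with period $P_rQ_r$.

Put $P_0=Q_0=1$. For $0\le r\le G$, let $\mu_r$ be the least multiple of $2P_rQ_r$ that is at least $2U/J$. Then $\mu_r\le4U/J$. With $t$ ranging over the integers, define
$$I_r=\{-\mu_r/2+1,\dots,\mu_r/2\},\qquad \sigma_r(u)=\sum_{|t|<J/2}|u-t\mu_r|.$$
The numbers $m+t\mu_r$ with $m\in I_r$ and $|t|<J/2$ are distinct and include all integers in $(-U,U)$. Also $|m|\le2U$ and $|t\mu_r|\le2U$.

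Write $\varphi''(u)=\varphi(u+1)-2\varphi(u)+\varphi(u-1)$. If $\varphi''$ has period $\mu_r$, then comparing second differences shows that
$$\sum_{m\in I_r}\tfrac12\varphi''(m)\,\sigma_r(u-m)=\varphi(u)+\text{affine}\qquad(u\in\mathbb Z\cap[-U,U]).\tag{1}$$
Let $\omega_r(m)=2-\frac12\varphi_r''(m)\in[1,3]$, $w_x=4\sum_{r\ge1} Q_r^2$ and $w_y=4\sum_{r\ge1}P_r^2$. Set
$$\begin{aligned}F(z)={}&\sum_{m\in I_0}\big[w_x\sigma_0(x-m)+w_y\sigma_0(y-m)\big]\\&-\sum_{r=1}^G\sum_{m\in I_r}\big[\omega_r(m)\,\sigma_r(Q_rx-P_ry-m)+2\sigma_r(-Q_rx-P_ry-m)\big].\end{aligned}$$
By (1), on $B\cap\mathbb Z^2$ this agrees up to an affine function with
$$w_xx^2+w_yy^2-\sum_{r=1}^G\big[2(Q_rx-P_ry)^2-\varphi_r(Q_rx-P_ry)+2(Q_rx+P_ry)^2\big].$$
The quadratic terms cancel and leave $\Psi(\xi(z))$. Subtract the affine function from $F$ to obtain $F^*$. The convex part of $F^*$ is affine on every square of the integer grid, so $F^*$ is concave on each such square. Therefore
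$$F^*(z)=\Psi(\xi(z))\ \text{ on }B\cap\mathbb Z^2,\qquad\min_BF^*=\min\Psi.\tag{2}$$

**Step 2: the norm and the convex terms.** Let $R=\lceil64GU^5/\varepsilon_0\rceil$ and
$$\gamma(x,y)=\sum_{|t|<J/2}\Big(\Big|x-\frac{t\mu_0}{R}y\Big|+\Big|y-\frac{t\mu_0}{R}x\Big|\Big)+\sum_{r=1}^G\big(|x-s_ry|+|x+s_ry|\big).\tag{3}$$
This norm has at most $4(J+G)$ fundamental directions and is invariant under reflection in either axis. With $\gamma_1=\gamma(1,0)\ge J+2G$ and $\gamma_2=\gamma(0,1)$, it follows that $\gamma(x,y)\ge\max\{\gamma_1|x|,\gamma_2|y|\}$.

Place demand points at $(m,-R)$ and $(-R,m)$ for $m\in I_0$. Let $a=(m,-R)$ and $z\in B$. The terms of the first kind in $\gamma(z-a)$ are $|x-m-t\mu_0-t\mu_0y/R|$. Since $R\ge4U^2$, the arguments of all other terms have constant sign on $B$. Hence
$$\gamma(z-a)=\sigma_0(x-m)+\text{affine}+\text{error},\qquad|\text{error}|\le2JU^2/R.\tag{4}$$
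In the same way $(-R,m)$ yields $\sigma_0(y-m)$.

**Step 3: the guards.** Add the demand points
$$c_1=(0,-R^2),\quad c_1'=(X,R^2),\quad c_2=(-R^2,Y),\quad c_2'=(R^2,0).$$
Let $\ell$ be one of the linear forms in (3) and $i\in\{1,2\}$. Then $\ell(z-c_i)$ and $\ell(c_i'-z)$ are both nonnegative throughout $B$ or both nonpositive throughout $B$. This gives the first guard condition, with $u_1=(1,\gamma_2)$ and $u_2=(\gamma_1,-1)$.

For every $z$ we have $|\ell(z-c_i)|+|\ell(c_i'-z)|\ge|\ell(c_i'-c_i)|$, with equality on $B$. The excess is $2\operatorname{dist}(x,[0,X])$ for $i=1$, $\ell=x$, and it is $2\operatorname{dist}(y,[0,Y])$ for $i=2$, $\ell=y$. This gives the second condition.

All demand points placed so far are within $\gamma$-distance $2(\gamma_1+\gamma_2)R^2$ of every point of $B$. In particular $\Gamma_0\le8(\gamma_1+\gamma_2)R^2$.

**Step 4: the lines.** For $1\le r\le G$, write the following concave function as the minimum of its affine pieces:
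$$-\frac{\sigma_r(Q_ru)}{4JQ_r}=\min_{0\le\nu\le J}(\tau_\nu u+e_{r\nu}),\qquad\tau_\nu=\frac{2\nu-J}{4J}.\tag{5}$$
Here $|\tau_\nu|\le\frac14$ and $|e_{r\nu}|\le U$.

The only form in (3) that vanishes at $(s_r,1)$ is $x-s_ry$. Sum the other forms, each multiplied by its sign at this point. The coefficient of $x$ in the sum is
$$g_r:=J+G+(r-1)-(G-r)=J+2r-1.$$
Adding $\tau_\nu(x-s_ry)$ and using the reflection symmetry gives
$$(g_r+\tau_\nu)x+\kappa_{r\nu}|y|\le\gamma(x,y),\quad\text{with equality at }(s_r,\pm1),\tag{6}$$
where $\kappa_{r\nu}=\gamma(s_r,1)-s_r(g_r+\tau_\nu)$. Put $\theta_r=\gamma_1-g_r\ge1$. From $\gamma(s_r,1)\ge s_r\gamma_1$ and (6) we get
$$0<s_r(\theta_r-\tau_\nu)\le\kappa_{r\nu}\le\gamma_2.\tag{7}$$

Let $T=100(\gamma_1+\gamma_2)R^2$. The line $h_{r\nu}$ has speed factor $(g_r+\tau_\nu)/\gamma_1\in(0,1)$ and equation $y=-d_{r\nu}$, where
$$2\kappa_{r\nu}d_{r\nu}=T\theta_r(\theta_r-2\tau_\nu)+e_{r\nu}.$$
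If several lines coincide, keep only the fastest. This does not change the minimum in Lemma 1.

We have $\gamma_2d_{r\nu}\ge T/4-U/2$. So every line is at $\gamma$-distance more than $20(\gamma_1+\gamma_2)R^2$ from the demand points of Steps 2 and 3. Consequently (4) also holds for $\gamma_H$, and Lemma 4 is applicable.

**Step 5: the concave terms.** For $1\le r\le G$ and $m\in I_r$, put $p=m/Q_r$ and place a demand point at $a=(p-2T\theta_r,0)$. We show that shortest paths from $a$ to $z\in[-X,X]\times[0,Y]$ use one of the lines $h_{r0},\dots,h_{rJ}$.

By (6), a path as in Lemma 1 through $h_{r'\nu}$ costs at least
$$(g_{r'}+\tau_\nu)(x-p+2T\theta_r)+\kappa_{r'\nu}(y+2d_{r'\nu}).$$
With $C_r=T(2\theta_r\gamma_1-\theta_r^2)$ and $\Delta=\theta_r-\theta_{r'}$, this equals
$$C_r+T(\Delta^2+2\tau_\nu\Delta)+\big[(g_{r'}+\tau_\nu)(x-p)+\kappa_{r'\nu}y+e_{r'\nu}\big].\tag{8}$$
The bracket has absolute value at most $E:=4U(\gamma_1+\gamma_2)<T/2$. If $r'\ne r$, then $|\Delta|\ge2$ and (8) is at least $C_r+3T-E$. The direct path costs at least $\gamma_1(x-p+2T\theta_r)\ge C_r+T-E$.

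If $r'=r$, then (8) is at most $C_r+E$. It is attained by descending in direction $(s_r,-1)$, riding to the right and ascending in direction $(s_r,1)$, provided the ride has nonnegative length. By (7),
$$2s_rd_{r\nu}\le\frac{T\theta_r(\theta_r-2\tau_\nu)+U}{\theta_r-\tau_\nu}\le\tfrac65T\theta_r+\tfrac43U.$$
So the ride has length $x-p+2T\theta_r-s_r(y+2d_{r\nu})\ge\frac45T-6U>0$, as required.

With $u=x-p-s_ry$, formulas (8) and (5) now give
$$\begin{aligned}\gamma_H(a,z)&=C_r+\gamma(s_r,1)\,y+g_ru+\min_\nu(\tau_\nu u+e_{r\nu})\\&=\text{affine}-\frac{\sigma_r(Q_rx-P_ry-m)}{4JQ_r}.\end{aligned}$$
Add also the mirror image of $a$ in the $y$-axis. Its distance is given by the same formula with $-x$ in place of $x$.

**Step 6: the weights.** The configuration is now complete, and it does not depend on $\Psi$. It has $2\sum_{r=0}^G\mu_r+4\le20GU/J$ demand points.

Give weight $w_x$ to the points $(m,-R)$ and weight $w_y$ to the points $(-R,m)$. Give weight $4JQ_r\omega_r(m)$ to the point $a$ of Step 5, and weight $8JQ_r$ to its mirror image. On $B$, the weighted sum of these distances is $F^*$ plus an affine function plus an error of absolute value at most
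$$(w_x+w_y)\,\mu_0\,\frac{2JU^2}{R}\le 8GU^2\cdot\frac{4U}{J}\cdot\frac{2JU^2}{R}\le\varepsilon_0.$$
By Lemma 4, the guards turn the affine function into a constant $C$ and keep a minimizer in $B$. Both estimates now follow from (2).

For the last assertion, note that $G\le U^2$. The values of $\sigma_r$ and the numbers $e_{r\nu}$ are sums of arithmetic progressions and have closed forms. The affine function $F-F^*$ is found by evaluation at three integer points. All affine parts have a common denominator dividing a fixed power of $4JRY$. The weights of the guards come from one $2\times2$ system and an upper bound $W=U^{O(1)}$. This gives the stated bit length and time. □

## 4 Lower bounds for many lines

For $A=(A_1,\dots,A_d)$ with $A_t\subseteq\mathbb Z_{b_t}$, and $\xi\in\prod_{t\le d}\mathbb Z_{b_t}$, let $\langle A,\xi\rangle$ be the number of $t$ with $\xi_t\in A_t$.

**Lemma 6.** *The matrix with entries $(\langle A,\xi\rangle-1)^2$ has nonnegative rank at least $\prod_{t\le d}(b_t/2)$.*

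*Proof.* There are $\prod_t b_t2^{b_t-1}$ pairs with $\langle A,\xi\rangle=0$. Call a set $Z$ of such pairs *valid* if $\langle A,\xi'\rangle\ne1$ for all $(A,\xi),(A',\xi')\in Z$. Those pairs that lie in a given rectangle form a valid set. So it suffices to prove $|Z|\le\prod_t2^{b_t}$ for valid $Z$. We use induction on $d$, the case $d=0$ being trivial.

Group the pairs of $Z$ by their restriction to the first $d-1$ coordinates. In one group, let $V$ be the set of values $\xi_d$ that occur. By validity, every $A_d$ in the group is disjoint from $V$. Give the pair $(A,\xi)$ the label $E=(A_d\cup V)\setminus\{\xi_d\}$. Labels within a group are distinct, since $V\setminus E=\{\xi_d\}$ and $E\setminus V=A_d$.

Now take all pairs of $Z$ with a fixed label $E$. Their restrictions are distinct. Any two of these pairs satisfy $A_d\subseteq E$ and $\xi'_d\notin E$, so the restrictions form a valid set. The claim follows by induction, as there are at most $2^{b_d}$ labels. □

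**Theorem 7.** *Let $\alpha,\varepsilon>0$. For every sufficiently large $n$ there is a configuration with $M\le n$ and $\delta,L\le n^\alpha$ all of whose linear formulations have size at least $n^{2+2\alpha-\varepsilon}$.*

*Proof.* Let $k=2$. Fix $N>2\alpha$ so large that $(2+2\alpha)N/(N+2)$ exceeds both $1$ and $2+2\alpha-\varepsilon$. Constants below may depend on $N$.

Choose an odd $J=\Theta(n^\alpha)$ such that $G(J+1)$ and $4(J+G)$ are at most $n^\alpha$. Choose $2N$ distinct primes $b_t\in[\beta,2\beta]$, where $\beta=c\,n^{(1+\alpha)/(N+2)}$. For a small constant $c$ we have $20GU/J\le n$. Since $N>2\alpha$, we also have $J\le X+Y$ for large $n$.

Put $\chi_t=1$ if $\xi_t\in A_t$ and $\chi_t=0$ otherwise. Then
$$(\langle A,\xi\rangle-1)^2=1+\sum_{s<t}\Big(2\chi_s\chi_t-\frac{\chi_s+\chi_t}{2N-1}\Big),$$
and each summand lies in $[-2,2]$. Hence $\frac14(\langle A,\xi\rangle-1)^2$ differs by a constant from a $2$-ary cost function $\Psi_A$.

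Suppose that for every $\varepsilon_0$ the configuration of Theorem 5 has a linear formulation of size at most $\rho$. Apply Lemma 3 to the weights representing the functions $\Psi_A$ and to one integer point of $B$ for each assignment. As $\varepsilon_0\to0$, these matrices converge to $(\Psi_A(\xi)-\min\Psi_A)_{A,\xi}$. So this matrix has nonnegative rank at most $\rho+n$. Multiplying it by $4$ and adding a nonnegative constant to each row gives the matrix of Lemma 6. Therefore
$$\rho+n+1\ge XY/4^N=\Omega\big(n^{(2+2\alpha)N/(N+2)}\big).$$
For large $n$ this excludes $\rho\le n^{2+2\alpha-\varepsilon}$. □

Theorem 2 gives the upper bound $O(n^{2+2\alpha})$ in the same range, so the exponent is exact. For $\alpha=1$ it is $4$.

The construction also bears on the running time in Theorem 2. The Strong Exponential Time Hypothesis for fixed clause width was reported false in 2026; see [9] for a discussion of the hypotheses that remain. We therefore start from clauses of unbounded width, and we state the result only as a reduction.

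**Theorem 8.** *Let $\alpha,\varepsilon>0$. Suppose that $\min f_w$ can be computed in time $n^{2+2\alpha-\varepsilon}\ell^{O(1)}$ whenever $M\le n$, $\delta,L\le n^\alpha$, and all data are rationals of at most $\ell$ bits. Then for some $\varepsilon'>0$, satisfiability of CNF formulas with $v$ variables and at most $2^{\sqrt v}$ clauses of arbitrary width can be decided in time $O(2^{(1-\varepsilon')v})$.*

*Proof.* Assume $\varepsilon\le1$ and $v$ large. Fix a small $\eta>0$, and put $k=\lceil2\sqrt v/\eta\rceil$ and $N=\lceil k/\eta\rceil$.

We first use Schuler's width reduction [11]. While some clause has more than $k$ literals, branch: either shorten it to its first $k$ literals, or set these literals to false. A branch contains at most $2^{\sqrt v}$ steps of the first kind and $v/k$ of the second. This gives at most $(2^{\sqrt v}+v+1)^{v/k}\le2^{\eta v}$ formulas of width at most $k$. The input is satisfiable exactly when one of them is.

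For each of them, divide the variables into $2N$ blocks of size at most $\lceil v/2N\rceil$. Choose distinct primes $b_t\in[\beta,2\beta]$ with $\beta=2^{\lceil v/2N\rceil}$, and map $\mathbb Z_{b_t}$ onto the truth assignments of block $t$. Let $\psi_S$ be $1$ if some clause with all its variables in the blocks of $S$ is violated, and $0$ otherwise. Then $\min\Psi=0$ if the formula is satisfiable, and $\min\Psi\ge1$ if not.

We have $X,Y=2^{v/2+o(v)}$, $G=2^{o(v)}$ and $b^k\le2^{\eta v/2+o(v)}$. Apply Theorem 5 with $\varepsilon_0=1/3$ and an odd $J=\Theta(2^{\alpha v/(2+2\alpha)})$. The instance meets the size bounds with $n=\lceil2^{v/(2+2\alpha)+\eta v}\rceil$, and its optimal value decides satisfiability. The total time, including the construction, is $2^{(1-\varepsilon/(2+2\alpha)+O(\eta))v}$. Choose $\eta$ small enough. □

## 5 The case of one line in the rectangular metric

Without a line, the rectangular Weber problem has a linear formulation of size $4M$. A separate construction shows that one line forces quadratic size, with no loss in the exponent.

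**Theorem 9.** *Consider the rectangular metric and one horizontal line with any speed factor $\lambda\in(0,1)$. For every $n\ge2$ there are $15n+2$ demand points for which every linear formulation has size at least $n^2-14n-2$. Hence the worst-case size for at most $M$ demand points is $\Theta(M^2)$.*

*Proof.* The upper bound is given by the FDS of [8], or by Theorem 2.

**The configuration.** Rescale the $x$-axis so that the norm is $\gamma_1|x|+|y|$ with $\gamma_1=2/(1-\lambda)$. Riding then costs $\gamma_1-2$ per unit. Let $B=[0,n+\frac12]\times[0,2n]$. Its four corners are guards. Translate so that the line is $y=-T$ with $T=\Gamma_0+1>4n$. By Lemma 1, for $a=(p,q)$ and $z$ above the line,
$$\gamma_H(a,z)=\gamma(z-a)-2\big(|x-p|-T-\min\{y,q\}\big)^+ .$$
Let $\epsilon=1/(2n)$ and $x_i=(1+\epsilon)i$. Besides the guards, take the following $15n-2$ demand points.

| Point | Range | Distance on $B$, up to an affine function |
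|---|---|---|
| $(x_i,0)$ | $0<i<n$ | $\gamma_1\lvert x-x_i\rvert$ |
| $(0,j)$ | $0<j<2n$ | $\lvert y-j\rvert$ |
| $(t+T,2n)$ | $t\in\frac12\mathbb Z,\ 0<t<3n+\frac12$ | $-\lvert x+y-t\rvert$ |
| $(t-T,2n)$ | $t\in\frac12\mathbb Z,\ -2n<t<n+\frac12$ | $-\lvert x-y-t\rvert$ |

Consider a function
$$F(z)=A_1(x)+A_2(y)-A_3(x+y)-A_4(x-y)$$
on $B$, where $A_1,\dots,A_4$ are continuous and piecewise linear, with slopes that increase strictly at the listed breakpoints and change nowhere else. By Lemma 4 there are positive weights such that $f_w-F$ is constant on $B$ and $f_w$ has a minimizer in $B$. Moreover, $F$ is concave on each cell of the grid with vertices $(x_i,j)$. So it attains its minimum over $B$ at a grid point.

**The weights.** Let $\varphi$ interpolate $u^2$ linearly between the points of $\frac12\mathbb Z$. For an integer $k$ and $0\le\tau\le\frac12$ we have $\varphi(k+\tau)=k^2+\tau(2k+\frac12)$. Hence
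$$\varphi(x_i+j)+\varphi(x_i-j)=(2+4\epsilon)i^2+\epsilon i+2j^2.$$
For $\theta\in\{0,\dots,n-1\}$ and $\chi=(\chi_0,\dots,\chi_{3n})\in\{0,1\}^{3n+1}$, put
$$\begin{aligned}A_1(x_i)&=(2+4\epsilon)i^2+\epsilon i+\eta\,(i-\theta)^+,&A_2(j)&=2j^2,\\A_3(k+\tau)&=\varphi(k+\tau)+\eta\,\chi_k(\tau/\epsilon-\theta),&A_4&=\varphi,\end{aligned}$$
with $k,\tau$ as above, and interpolate linearly elsewhere. For small $\eta>0$ all slope increases are positive, because this holds for $\eta=0$. At the grid points,
$$F(x_i,j)=\begin{cases}\eta\,(i-\theta)^+&\text{if }\chi_{i+j}=0,\\ \eta\,(\theta-i)^+&\text{if }\chi_{i+j}=1.\end{cases}$$
The minimum is $0$, so these are the values of $f_w-\min f_w$.

**Counting rectangles.** Form the matrix of these values. Its rows are the pairs $(\chi,\theta)$. Its columns are the pairs $(k,i)$ with $n\le k\le2n$ and $0\le i\le n$, standing for the points $(x_i,k-i)$. An entry is positive exactly when $\chi_k=0$ and $i>\theta$, or $\chi_k=1$ and $i<\theta$.

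Mark the entries with $\chi_k=0$ and $i=\theta+1$, and give each the mass $2^{-(3n+1)}$. They are positive, and their total mass is $n(n+1)/2$.

Take a rectangle, and let $K$ be the set of values $k$ in its columns. Suppose it contains a marked entry in column $(k,i)$. Positivity in the row of that entry forces $i'\ge i$ for all columns $(k,i')$ of the rectangle. So at most $|K|$ columns of the rectangle contain marked entries.

In each such column, the marked entries have a fixed value of $\theta$. Given $\theta$, positivity determines $\chi_{k'}$ for every $k'\in K$. The rectangle therefore has mass at most $|K|\,2^{-|K|}\le\frac12$.

Thus the nonnegative rank is at least $n(n+1)$. By Lemma 3, every linear formulation has size at least $n(n+1)-(15n+2)$. □

## 6 Conclusion

We compared the candidate grid for the Weber problem with high-speed lines against all linear formulations with weight-independent constraints. For one horizontal line in the rectangular metric, the grid is optimal in the worst case up to a constant factor. For parallel lines with $M\le n$ and $\delta,L\le n^\alpha$, it is optimal up to a factor $n^{o(1)}$.

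Our bounds do not determine the worst-case size when $\delta$ and $L$ have different orders of magnitude. The lower bounds apply to the general model of [8], which contains parallel lines as a special case, but Theorem 2 covers parallel lines only. It also remains open whether semidefinite formulations can be substantially smaller.
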